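\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\partial}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Neff}{N^{\mathrm{eff}}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\d}{\,\mathrm{d}}

\title[Replicator dynamics on networks without mixing assumptions]{Replicator dynamics as the weak selection limit of a Moran process on an isothermal network: A proof without mixing assumptions}
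\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the multi-strategy discrete-time Moran process with selection intensity $w\to0$, when replacements and interactions are governed by doubly stochastic matrices. Neither reversibility nor a bound on the mixing time is assumed. On bounded time intervals, we approximate the proportions of strategies by means of a replicator--diffusion system, with error $O((\Neff w)^{-1/4})$, where $\Neff$ is an explicit effective population size. On vertex-transitive networks with randomly placed initial strategies, the condition $\Neff w\to\infty$ is necessary and sufficient for all games to follow, on a common time scale, the replicator dynamics of a transformed payoff matrix. On vertex-transitive graphs with $N$ vertices, bounded degree and diameter $o(\sqrt N)$, it reduces to the well-mixed condition $Nw\to\infty$.
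\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Collective phenomena in biology and in the social sciences are modeled at two levels: by random rules for individuals, and by differential equations for frequencies. In evolutionary game theory, the standard model of the second kind is the replicator dynamics \cite{HofSig98,TayJon78}. Given $M$ strategies and a payoff matrix $A=(a_{ij})\in\R^{M\times M}$, it prescribes that the proportions $\lambda=(\lambda_1,\dots,\lambda_M)$ solve
\begin{equation}\label{eq:rep}
\dot\lambda_i=\lambda_i\big((A\lambda)_i-\lambda\cdot A\lambda\big),\qquad i=1,\dots,M .
\end{equation}

Its counterpart at the level of individuals is the Moran process \cite{Mor62}. Each of $N$ agents has fitness $1-w+w\pi$, where $\pi$ is its payoff and $w$ is the intensity of selection. At each time step, of length $\tau$, a parent is drawn with probability proportional to fitness and passes its strategy to a random agent. Morandotti and Orlando \cite{MorOrl25} proved that the law of the proportions converges to the solution of the continuity equation associated with \eqref{eq:rep} if
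\begin{equation}\label{eq:MO}
N\sim\tau^{-\alpha},\qquad w\sim\tau^\beta,\qquad \beta>0,\quad \alpha+\beta=1,\quad \alpha>\tfrac12 .
\end{equation}
These relations say that $\tau\sim w/N$, $w\to0$ and $Nw\to\infty$. Their population is \emph{well mixed}: opponents and replaced agents are drawn uniformly, so that the proportions form a Markov chain.

The aim of this paper is to remove this hypothesis and to identify the condition that takes the place of $Nw\to\infty$.

We let agent $x$ play against $z$ with probability $q(x,z)$, and we let its offspring replace $y$ with probability $p(x,y)$. Both matrices are doubly stochastic, which for $p$ is the \emph{isothermal} condition of \cite{LieHauNow05}. They need not be symmetric. The network is called \emph{homogeneous} if its symmetries act transitively on the agents. The proportions are in general no longer Markovian, because nearby agents tend to share an ancestor. Moreover, selection may act long before a line of descent has had time to cross the network.

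Let $c(r)$ be the probability that two independent ancestral lines, issued from the same uniformly chosen agent, occupy the same site after $r$ generations. A generation corresponds to $N$ steps. We define a number of generations $\theta$, a time step $\tau$ and an effective population size $\Neff$ by
\begin{equation}\label{eq:introscales}
\frac1\theta\int_0^\theta c(r)\d r=\frac w2,\qquad \tau=\frac1{N\theta},\qquad \frac1{\Neff}=\frac2{\theta^2}\int_0^\theta r\,c(r)\d r .
\end{equation}
This definition of $\theta$ is used for homogeneous networks with $Nw>2$. On a general network we take $\theta=1/w$ instead. Our results, for finitely many strategies and bounded time intervals, are the following.
\begin{itemize}
\item For every such network and every initial state, the proportions are within $O((\Neff w)^{-1/4})$, in expectation, of the spatial average of the solution to a replicator--diffusion system (Theorem~\ref{thm:main}).
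\item On homogeneous networks with randomly placed initial strategies, this system reduces to \eqref{eq:rep} with $A$ replaced by
\begin{equation}\label{eq:Asigma}
a^\sigma_{ij}=\sigma_0a_{ij}+\sigma_1(a_{ii}-a_{jj})+\sigma_2(a_{ij}-a_{ji}),
\end{equation}
where the weights $\sigma$ do not depend on the game. As $w\to0$, a limit of this form holds for all games on a common time scale \emph{if and only if} $\Neff w\to\infty$. The time step is then asymptotic to the one in \eqref{eq:introscales} (Theorem~\ref{thm:iff}).
\item On vertex-transitive graphs of bounded degree and diameter $o(\sqrt N)$, this condition holds in the whole range $1/N\ll w\ll1$ (Corollary~\ref{cor:transitive}).
\end{itemize}
The theorem of \cite{MorOrl25} is a special case. For randomly placed strategies it remains true, with the same equation and the same time step, on all connected regular directed graphs of degree $d\gg1/w$ (Example~\ref{ex:degree}).

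Several earlier works are close to ours. Almi, Durastanti, Morandotti, Orlando and Solombrino \cite{ADMOS26} extend \cite{MorOrl25} to compact strategy spaces, to the diffusive scaling and to strong selection, always in a well-mixed population. On $\Z^m$ with $m\ge3$, reaction--diffusion limits are due to Cox, Durrett and Perkins \cite{CoxDurPer13}; see also \cite{Dur14}. On tori of dimension $m\ge3$, Cox and Durrett \cite{CoxDur16} obtain a replicator equation for $1/N\ll w\ll N^{-2/m}$, and a PDE for $N^{-2/m}\ll w\ll1$. For general graphs, Chen \cite{Che20} proves a replicator limit for death--birth updating. He allows mutations and non-regular graphs, which we do not treat. However, he assumes that the kernel is reversible and that the random walk equilibrates faster than selection acts, and his selection term is nonzero only if the mean meeting time of two walks is $O(N)$. We need none of these three conditions, and no lattice structure. Transformed matrices such as \eqref{eq:Asigma} go back to Ohtsuki and Nowak \cite{OhtNow06} and also appear in \cite{Che20,CoxDur16,Dur14}.

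Let us outline the argument. In Proposition~\ref{prop:duhamel} we show that local averages of the state satisfy an approximate Duhamel formula. Every error caused by selection is bounded in terms of the density of neighbors with different strategies, which satisfies a closed estimate (Lemma~\ref{lem:discord}). This allows us to reach the time $\theta$ even when $w\theta\to\infty$. An energy inequality then replaces the regularity theory that is available on lattices (Lemma~\ref{lem:closure}). Necessity follows by applying Lemma~\ref{lem:discord} to games with a small constant advantage.

The tools on which we build are the duality between the voter model and coalescing walks \cite{HolLig75}, the comparison with the voter model over short times \cite{CoxDurPer13}, and perturbed test functions \cite{PapStrVar77}. We do not claim that the exponent $1/4$ is optimal, and we prove necessity only for homogeneous networks.

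\section{Notation and basic definitions}

\subsubsection*{Norms}
We write $|\cdot|$ for the $\ell^1$ norm, $|\cdot|_2$ for the Euclidean norm, and $\Delta^{M-1}$ for the simplex of probability vectors in $\R^M$. The $1$-Wasserstein distance $\W_1$ on this simplex refers to $|\cdot|$. Let $V=\{1,\dots,N\}$, $N\ge2$. For $\phi\colon V\to\R^M$ we set
\[
\av{\phi}=\frac1N\sum_{y}\phi(y),\qquad \|\phi\|_1=\av{|\phi|},\qquad \|\phi\|_2^2=\av{|\phi|_2^2}.
\]
Then $\|\phi\|_1\le\sqrt M\|\phi\|_2$, and doubly stochastic matrices are contractions for both norms.

\subsubsection*{Networks}
A \emph{network} is a pair of doubly stochastic matrices $P=(p(x,y))$, $Q=(q(x,y))$ on $V$, with $P$ irreducible. It is \emph{homogeneous} if some transitive group of permutations of $V$ preserves both matrices. We set
\[
\Delta_P\phi(y)=\sum_xp(x,y)\big(\phi(x)-\phi(y)\big),\qquad
\cE(\phi)=\frac1N\sum_{x,y}p(x,y)|\phi(x)-\phi(y)|_2^2 .
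\]
Double stochasticity gives $\av{\Delta_P\phi}=0$ and $2\av{\phi\cdot\Delta_P\phi}=-\cE(\phi)$.

\subsubsection*{Collision probability}
A \emph{walk} is a continuous-time Markov chain with generator $\Delta_P$. Its transition matrices $H_r=e^{r\Delta_P}$ are doubly stochastic. We define
\[
c(r)=\frac1N\sum_{x,y}H_r(y,x)^2,\qquad G(r)=\int_0^rc(\rho)\d\rho .
\]
The function $c$ is analytic and decreases from $1$ to $1/N$, and $c(r)\ge e^{-2r}$. On a homogeneous network, each row and each column of $H_r$ has squared Euclidean norm $c(r)$.

\section{The discrete stochastic process}

\subsubsection*{Strategies and fitness}
We identify the strategies with the basis vectors $e_1,\dots,e_M$ of $\R^M$. A state is a map $\xi\colon V\to\{e_1,\dots,e_M\}$. The payoff and the fitness of agent $x$ are
\[
\pi_x(\xi)=\sum_zq(x,z)\,\xi(x)\cdot A\xi(z),\qquad f_x(\xi)=1-w+w\pi_x(\xi).
\]
We put $a_*=\max_{i,j}|a_{ij}-1|$ and always assume that $0<w\le\frac12$ and $wa_*\le\frac12$. Thus $\frac12\le f_x\le\frac32$. Unless otherwise stated, constants $C$ depend only on $a_*$ and on the time horizon $T$.

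\subsubsection*{Transition probabilities}
Let $t_h=h\tau$, and let $\xi^{x\to y}$ be the state obtained from $\xi$ by giving $y$ the strategy of $x$. Given $S(t_h)=\xi$, we choose a pair $(x,y)$ with probability
\[
\frac{f_x(\xi)}{\sum_vf_v(\xi)}\,p(x,y)
\]
and set $S(t_{h+1})=\xi^{x\to y}$. The proportions are $\lambda(t_h)=\av{S(t_h)}$, and $\lambda(t)$ is their piecewise affine interpolation. The model of \cite{MorOrl25} is the case $p(x,y)=1/N$, $q(x,z)=\one_{z\ne x}/(N-1)$.

\subsubsection*{Time in generations}
Let $\zeta_0,\zeta_1,\dots$ be independent exponential variables of mean one, independent of the chain. Set
\begin{equation}\label{eq:clock}
r_h=\sum_{j<h}\frac{\zeta_j}{\sum_vf_v(S(t_j))},\qquad \xi_r=S(t_h)\quad\text{for }r\in[r_h,r_{h+1}).
\end{equation}
Then $(\xi_r)$ is a Markov chain with generator $L=L_0+wL_1$, where
\begin{align*}
L_0F(\xi)&=\sum_{x,y}p(x,y)\big(F(\xi^{x\to y})-F(\xi)\big),\\
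L_1F(\xi)&=\sum_{x,y}p(x,y)(\pi_x(\xi)-1)\big(F(\xi^{x\to y})-F(\xi)\big).
\end{align*}

\subsubsection*{Selection time and effective size}
We treat two cases together:
\begin{itemize}
\item[(I)] the network is arbitrary and $\theta=1/w$;
\item[(H)] the network is homogeneous, $Nw>2$, and $\theta>0$ solves $w\theta=2G(\theta)$.
\end{itemize}
The solution in (H) exists and is unique, since $G(r)/r$ decreases strictly from $1$ to $1/N$. In both cases we define
\begin{equation}\label{eq:eps}
\e=\frac1{\Neff w}=\frac2{w\theta^2}\int_0^\theta r\,c(r)\d r,\qquad \kappa=\frac1{w\theta},\qquad s=\sqrt\e\,\theta .
\end{equation}
Note that $w\kappa s=\sqrt\e$. Since $G(1)>\frac25$, we have $\theta\ge1$ and $G(\theta)\ge\frac25w\theta$ in both cases. Also $\int_0^\theta r\,c(r)\d r\ge\int_0^\theta Gc=G(\theta)^2/2$. Hence
\begin{equation}\label{eq:basic}
\theta\ge1,\qquad w\theta\ge\tfrac12,\qquad w\le7\e,\qquad \frac1{Nw}\le\e .
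\end{equation}
Finally, \eqref{eq:eps} and the monotonicity of $c$ give, for $0<r\le\theta$ and $n\ge1$,
\begin{equation}\label{eq:tail}
c(r)\le\frac{\e w\theta^2}{r^2},\qquad \kappa\int_r^{n\theta}c(\rho)\d\rho\le\e\Big(\frac\theta{2r}+n-1\Big).
\end{equation}

\section{Ancestral description of the discrete stochastic process}

In this section we follow backward in time the three agents involved in a replacement, and we deduce an approximate equation for local averages of the state.

\subsubsection*{Coalescing lineages}
Let $(X_r,Y_r,Z_r)$ be the Markov chain on $V^3$ in which, for every $(x,y)$ and at rate $p(x,y)$, all coordinates equal to $y$ are moved to $x$. Its coordinates are walks that move independently until they meet, and then merge. Under $\bP_y$ the chain starts from $(x,y,z)$ with probability $p(x,y)q(x,z)$. Thus $X_0$ is the parent, $Y_0$ the replaced agent and $Z_0$ the opponent. Under $\bP=\frac1N\sum_y\bP_y$, each coordinate is uniformly distributed at all times. We set
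\[
\gamma(r)=\bP(X_r\ne Y_r),\qquad \Gamma(r)=\int_0^r\gamma(\rho)\d\rho .
\]
The function $\gamma$ is non-increasing. Let $\bar\gamma=1$ in case (I) and $\bar\gamma=\gamma$ in case (H). For $W\in\{X,Y,Z\}$, $y,v\in V$ and $r,r'\ge0$, we have
\begin{equation}\label{eq:unif}
\bP_y(X_r\ne Y_r)\le\bar\gamma(r),\qquad \bP(X_r\ne Y_r,\ W_{r'}=v)\le\frac{\bar\gamma(r)}N .
\end{equation}
This is clear in case (I). On a homogeneous network the left-hand sides do not depend on $y$ and $v$, so they equal $\gamma(r)$ and $\gamma(r)/N$.

\begin{lemma}\label{lem:renewal}
On a homogeneous network, for every $r>0$,
\begin{equation}\label{eq:GGamma}
2G(r)\gamma(r)\le1,\qquad G(r)\Gamma(r)\le r\le G(r)\big(1+2\Gamma(r)\big).
\end{equation}
In case \textup{(H)} we have $1-5\e\le w\theta\gamma(\theta)\le1$.
\end{lemma}

\begin{proof}
Two independent walks started at the same site are together at time $r$ with probability $c(r)$. When both are at $y$, one of them jumps at total rate $2$, possibly to $y$ itself. The resulting pair is distributed, up to order, as $(X_0,Y_0)$ under $\bP_y$. The classical last-exit decomposition therefore gives
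\begin{equation}\label{eq:renewal}
c(r)+2\int_0^rc(r-\rho)\gamma(\rho)\d\rho=1 .
\end{equation}
The first inequality follows because $\gamma$ is non-increasing. Integrating \eqref{eq:renewal}, we get $G(r)+2\int_0^rG(r-\rho)\gamma(\rho)\d\rho=r$. At time $2r$ this yields $G(r)\Gamma(r)\le r$, and at time $r$ it yields the last inequality in \eqref{eq:GGamma}.

In case (H), $w\theta\gamma(\theta)=2G(\theta)\gamma(\theta)\le1$. By \eqref{eq:renewal} at time $2\theta$,
\[
1\le c(\theta)\big(1+2\Gamma(\theta)\big)+2G(\theta)\gamma(\theta).
\]
We conclude since $c(\theta)\le\e w$ and $\Gamma(\theta)\le\theta/G(\theta)=2/w$.
\end{proof}

The next lemma shows that mergers between the times $s$ and $\theta$ are rare.

\begin{lemma}\label{lem:merge}
Assume \textup{(I)} or \textup{(H)}, and $\e\le\frac14$, so that $2s\le\theta$. Then
\begin{gather}
\int_0^{2s}\bar\gamma(\rho)\d\rho\le8\kappa s,\qquad \bar\gamma(s/2)\le8\kappa,\label{eq:gammabar}\\
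\bP\big(X_s\ne Y_s,\ \text{two lineages merge during }(s,\theta]\big)\le C\kappa\sqrt\e .\label{eq:merge}
\end{gather}
\end{lemma}

\begin{proof}
In case (I), $\kappa=1$ and \eqref{eq:gammabar} is trivial. Consider two walks which move independently, from a random pair of sites with uniform marginals. By the Cauchy--Schwarz inequality, they are together at time $r$ with probability at most $c(r)$. After meeting, they stay together for one unit of time with probability at least $e^{-2}$. So they meet during $(s,\theta]$ with probability at most $e^2\int_s^{\theta+1}c\le C\sqrt\e$, by \eqref{eq:tail}. Summing over the three pairs gives \eqref{eq:merge}.

In case (H), \eqref{eq:tail} gives $2\kappa G(s)\ge1-\sqrt\e\ge\frac12$. Hence $\Gamma(s)\le4\kappa s$ by \eqref{eq:GGamma}, and \eqref{eq:gammabar} follows by monotonicity. Two independent walks started at \emph{any} two sites are now together at time $r$ with probability at most $c(r)$. After meeting, they spend together an expected time $G(\theta)=1/(2\kappa)$ during the next $\theta$ units of time. Thus, given the positions at time $s/2$, a fixed pair merges during $(s,\theta]$ with probability at most $2\kappa\int_{s/2}^{2\theta}c\le C\sqrt\e$. We integrate this bound over the event $\{X_{s/2}\ne Y_{s/2}\}$, which has probability at most $8\kappa$.
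\end{proof}

\subsubsection*{Duality}
Let $g(e_i,e_j,e_l)=(a_{il}-1)(e_i-e_j)$, and define
\[
R_\rho(\xi)(y)=\bE_y\big[g(\xi(X_\rho),\xi(Y_\rho),\xi(Z_\rho))\big],\qquad D_\rho(\xi)=\bP\big(\xi(X_\rho)\ne\xi(Y_\rho)\big).
\]
In particular $ND_0(\xi)=\sum_{x,y}p(x,y)\one_{\xi(x)\ne\xi(y)}$. Applying $L$ to the coordinates of the state, we find
\begin{equation}\label{eq:drift}
L\xi=\Delta_P\xi+wR_0(\xi).
\end{equation}
Reading $\xi^{x\to y}$ at three sites is the same as reading $\xi$ after moving to $x$ those sites which equal $y$. On functions of the three strategies read, $L_0$ therefore acts as the generator of $(X,Y,Z)$, and
\begin{equation}\label{eq:dual}
L_0R_\rho=\de_\rho R_\rho,\qquad L_0D_\rho=\de_\rho D_\rho .
\end{equation}

\subsubsection*{Duhamel formula}
We now show that the selection term $R_0$ in \eqref{eq:drift} can be replaced by its average $R_{2s}$ along the neutral evolution. Here $t$ is measured in generations.

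\begin{proposition}\label{prop:duhamel}
There is $\e_0\in(0,\frac14]$, depending only on $a_*$, with the following property. Assume \textup{(I)} or \textup{(H)}, and $\e\le\e_0$. Then, for every initial state and every $t\le T\theta$,
\begin{equation}\label{eq:duhamel}
\E\Big\|H_s\xi_t-H_{s+t}\xi_0-w\int_0^{(t-2s)^+}H_{t-r-s}R_{2s}(\xi_r)\d r\Big\|_1\le C\sqrt M\,\e^{1/4}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mean}
\E\sup_{t\le T\theta}\Big|\av{\xi_t}-\av{\xi_0}-w\int_0^t\av{R_{2s}(\xi_r)}\d r\Big|\le C\sqrt{M\e}.
\end{equation}
\end{proposition}

The proof relies on the following estimate, which does not involve $\theta$ or $\e$.

\begin{lemma}\label{lem:discord}
On a homogeneous network, for any initial law and any $t>0$, the quantity $J(t)=\E\int_0^tD_0(\xi_r)\d r$ satisfies
\[
\Big|J(t)-\E\int_0^tD_\rho(\xi_0)\d\rho\Big|\le2a_*w\Gamma(t)J(t).
\]
\end{lemma}

\begin{proof}
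Let $F(r,\xi)=\int_0^{t-r}D_\rho(\xi)\d\rho$. By \eqref{eq:dual}, $(\de_r+L)F=-D_0+wL_1F$. Changing $\xi$ at one site $v$ changes $D_\rho$ by at most
\[
\bP\big(X_\rho\ne Y_\rho,\ v\in\{X_\rho,Y_\rho\}\big)=2\gamma(\rho)/N .
\]
Only pairs with $\xi(x)\ne\xi(y)$ contribute to $L_1F$, so $|L_1F|\le2a_*\Gamma(t)D_0$. Dynkin's formula on $[0,t]$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:duhamel}]
\emph{Step 1: Discordant neighbors.} For every $r_*\ge0$,
\begin{equation}\label{eq:window}
\E\int_{r_*}^{r_*+s}D_0(\xi_r)\d r\le16\kappa s .
\end{equation}
This is trivial in case (I). In case (H), $w\Gamma(s)\le8\sqrt\e$ by \eqref{eq:gammabar}. We choose $\e_0$ with $16a_*\sqrt{\e_0}\le\frac12$ and apply Lemma~\ref{lem:discord} from time $r_*$, using $D_\rho\le\gamma(\rho)$. Summing \eqref{eq:window}, we obtain
\begin{equation}\label{eq:total}
w\,\E\int_0^{T\theta}D_0(\xi_r)\d r\le C .
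\end{equation}

\emph{Step 2: The corrector.} Fix $t\le T\theta$. For $0\le r\le t$, set
\[
\Phi(r,\xi)=w\int_0^{\min\{2s,\,t-r\}}H_{s+t-r-\rho}R_\rho(\xi)\d\rho,\qquad F(r,\xi)=H_{s+t-r}\xi+\Phi(r,\xi).
\]
By \eqref{eq:dual}, the operator $\de_r+L_0$ acts on the integrand as $\de_\rho$. When $t-r<2s$, the term at the upper endpoint cancels with the derivative of that endpoint. Together with \eqref{eq:drift}, this gives, for $r\neq t-2s$,
\[
(\de_r+L)F=w\one_{r<t-2s}\,H_{t-r-s}R_{2s}+wL_1\Phi .
\]
Since $F(t,\xi)=H_s\xi$, the expression inside the norm in \eqref{eq:duhamel} equals
\begin{equation}\label{eq:three}
\Phi(0,\xi_0)+w\int_0^tL_1\Phi(r,\xi_r)\d r+\mathcal M,
\end{equation}
where $\mathcal M$ is the value at time $t$ of the Dynkin martingale of $F$.

The function $g$ vanishes when its first two arguments agree. Hence $|R_\rho(\xi)(y)|\le C\bar\gamma(\rho)$, and $\|\Phi\|_1\le C\sqrt\e$ by \eqref{eq:gammabar}. For the same reason, changing $\xi$ at $v$ changes $R_\rho(\xi)(y)$ by at most $C\chi_\rho(y,v)$, where
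\[
\chi_\rho(y,v)=\bP_y\big(X_\rho\ne Y_\rho,\ v\in\{X_\rho,Y_\rho,Z_\rho\}\big).
\]
By \eqref{eq:unif}, all row and column sums of $\chi_\rho$ are at most $3\bar\gamma(\rho)$. A change at one site thus changes $\Phi$ by at most $C\sqrt\e/N$ in the norm $\|\cdot\|_1$, so that $\|L_1\Phi\|_1\le C\sqrt\e\,D_0$. By \eqref{eq:total}, the first two terms in \eqref{eq:three} have expected norm at most $C\sqrt\e$.

\emph{Step 3: The martingale.} We have
\begin{equation}\label{eq:QV}
\E\|\mathcal M\|_2^2=\E\int_0^t\sum_{x,v}f_x(\xi_r)p(x,v)\,\|F(r,\xi_r^{x\to v})-F(r,\xi_r)\|_2^2\d r .
\end{equation}
Let $\ell=(s+t-r)/3$, so that $\min\{2s,t-r\}\le2\ell$. The non-negative matrix
\[
K=H_{2\ell}+w\int_0^{\min\{2s,\,t-r\}}H_{2\ell-\rho}\,\chi_\rho\d\rho
\]
has row and column sums at most $1+24\sqrt\e$. A change of $\xi$ at $v$ changes $F(r,\xi)(y)$ by at most $C(H_\ell K)(y,v)$. By the Cauchy--Schwarz inequality,
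\[
\|F(r,\xi^{x\to v})-F(r,\xi)\|_2^2\le\frac CN\,\one_{\xi(x)\ne\xi(v)}\sum_{y'}K(y',v)\sum_yH_\ell(y,y')^2 .
\]
In case (H) the last sum equals $c(\ell)$, and the integrand in \eqref{eq:QV} is at most $Cc(\ell)D_0(\xi_r)$. In case (I) we discard the indicator and sum first over $x$ and then over $v$, obtaining the bound $Cc(\ell)$. We split $[0,t]$ into intervals of length at most $s$, starting from $t$. By \eqref{eq:window} and \eqref{eq:tail}, in both cases
\[
\E\|\mathcal M\|_2^2\le C\kappa s\sum_{n=1}^{\lceil t/s\rceil}c(ns/3)\le C\kappa\int_{s/6}^{(T+1)\theta}c(\rho)\d\rho\le C\sqrt\e .
\]
This proves \eqref{eq:duhamel}.

\emph{Step 4: The spatial average.} Let $\bar\Phi(\xi)=w\int_0^{2s}\av{R_\rho(\xi)}\d\rho$. As in Step 2,
\[
L\big(\av{\xi}+\bar\Phi\big)=w\av{R_{2s}}+wL_1\bar\Phi,\qquad |\bar\Phi|\le C\sqrt\e,\qquad |L_1\bar\Phi|\le C\sqrt\e\,D_0 .
\]
The associated martingale has jumps of size at most $C/N$, at rate at most $\frac32ND_0$. By \eqref{eq:total}, its Euclidean second moment at time $T\theta$ is at most $C/(Nw)\le C\e$. Doob's inequality and \eqref{eq:total} give \eqref{eq:mean}.
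\end{proof}

\section{Continuous-time large population limit}

We first introduce the limit equation. The event $\{X_r\ne Y_r\}$ is the disjoint union of
\begin{gather*}
\Omega_0(r)=\{X_r,Y_r,Z_r\text{ are distinct}\},\\
\Omega_1(r)=\{Z_r=X_r\ne Y_r\},\qquad \Omega_2(r)=\{Z_r=Y_r\ne X_r\}.
\end{gather*}
We define the weights
\begin{equation}\label{eq:sigma}
\sigma_j(y)=w\theta\,\bP_y(\Omega_j(\theta)),\qquad \sigma_0(y,z)=w\theta\,\bP_y(\Omega_0(\theta),\,Z_0=z).
\end{equation}
By \eqref{eq:unif} and Lemma~\ref{lem:renewal}, $\sum_j\sigma_j(y)\le1$, and the matrix $(\sigma_0(y,z))$ has row and column sums at most $1$. For a profile $u\colon V\to\Delta^{M-1}$, let
\begin{align*}
\Pi(u)(y)&=\sum_z\sigma_0(y,z)Au(z)+\sigma_1(y)\,\mathrm{diag}(A)+\sigma_2(y)(A-A^\top)u(y),\\
B_i(u)(y)&=u_i(y)\big(\Pi_i(u)(y)-u(y)\cdot\Pi(u)(y)\big),
\end{align*}
where $\mathrm{diag}(A)=(a_{11},\dots,a_{MM})$. The \emph{replicator--diffusion system} is
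\begin{equation}\label{eq:RD}
\de_tu=\theta\Delta_Pu+B(u),\qquad u(0)=u^0 .
\end{equation}
This is a polynomial ODE. On $(\Delta^{M-1})^V$, the components of its right-hand side at $y$ sum to zero, and the $i$-th one is non-negative if $u_i(y)=0$. Hence it has a unique global solution in $(\Delta^{M-1})^V$. On this set, $|B(u)(y)|\le C$ and $\|B(u)-B(u')\|_1\le C\|u-u'\|_1$.

\begin{theorem}\label{thm:main}
Assume \textup{(I)} or \textup{(H)}, let $\tau=1/(N\theta)$, and let $\e$ and $s$ be as in \eqref{eq:eps}. Let $\xi_0$ be any initial state, and let $u$ solve \eqref{eq:RD} with any $u^0\colon V\to\Delta^{M-1}$. Then
\begin{multline*}
\E\sup_{t\le T}\big|\lambda(t)-\av{u(t)}\big|+\sup_{t\le T}\E\big\|H_s\big(\xi_{\theta t}-u(t)\big)\big\|_1\\
\le C\Big(\sqrt M\,\e^{1/4}+\|H_s(\xi_0-u^0)\|_1\Big),
\end{multline*}
where $C$ depends only on $T$ and $a_*$. In particular, one may take $u^0=\xi_0$.
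\end{theorem}

In the rest of this section we write $u_r=u(r/\theta)$, so that $\de_ru_r=\Delta_Pu_r+\theta^{-1}B(u_r)$. To use Proposition~\ref{prop:duhamel}, we have to compare $R_{2s}$ with $B$.

\begin{lemma}\label{lem:closure}
If $\e\le\frac14$, there is a deterministic function $\omega\ge0$ with $\theta^{-1}\int_0^{T\theta}\omega(r)\d r\le C\sqrt M\e^{1/4}$ such that, for every state $\xi$ and every $r\le T\theta$,
\[
\|\kappa^{-1}R_{2s}(\xi)-B(u_{r+2s})\|_1\le C\|H_s\xi-u_{r+s}\|_1+\omega(r).
\]
\end{lemma}

\begin{proof}
For $\mu,\mu',\mu''\in\Delta^{M-1}$, define
\begin{gather*}
g_0(\mu,\mu',\mu'')=\sum_{i,j,l}\mu_i\mu_j'\mu_l''\,g(e_i,e_j,e_l),\\
g_1(\mu,\mu',\mu'')=\sum_{i,j}\mu_i\mu'_j\,g(e_i,e_j,e_i),\qquad g_2(\mu,\mu',\mu'')=\sum_{i,j}\mu_i\mu'_j\,g(e_i,e_j,e_j).
\end{gather*}
These maps are bounded by $2a_*$ and are $2a_*$-Lipschitz in each argument. For $\mu'=\mu$, their $i$-th components are
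\[
\mu_i\big((A\mu'')_i-\mu\cdot A\mu''\big),\qquad \mu_i\big(a_{ii}-\mu\cdot\mathrm{diag}(A)\big),\qquad \mu_i\big((A-A^\top)\mu\big)_i .
\]
Therefore every profile $\phi$ satisfies
\begin{equation}\label{eq:Bformula}
\kappa B(\phi)(y)=\sum_{j=0}^2\bE_y\big[\one_{\Omega_j(\theta)}\,g_j(\phi(Y_0),\phi(Y_0),\phi(Z_0))\big].
\end{equation}

Let $U=H_s\xi$. Modify $(X,Y,Z)$ by letting the distinct lineages present at time $s$ continue independently, with no further mergers. For the modified chain, the conditional expectation of $g(\xi(X_{2s}),\xi(Y_{2s}),\xi(Z_{2s}))$ given the positions at time $s$ is $g_j(U(X_s),U(Y_s),U(Z_s))$ on $\Omega_j(s)$. On $\{X_s=Y_s\}$, both chains give zero. The two chains can be coupled to agree until the first merger after time $s$. Moreover, $\Omega_j(s)$ and $\Omega_j(\theta)$ coincide outside the event in \eqref{eq:merge}. Hence, up to an error of norm $\|\cdot\|_1$ at most $C\kappa\sqrt\e$, the function $R_{2s}(\xi)$ equals
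\[
y\mapsto\sum_{j=0}^2\bE_y\big[\one_{\Omega_j(\theta)}\,g_j(U(X_s),U(Y_s),U(Z_s))\big].
\]
By \eqref{eq:unif} and \eqref{eq:gammabar}, replacing $U$ by $u_{r+s}$ here costs at most $C\kappa\|U-u_{r+s}\|_1$. Comparing with \eqref{eq:Bformula}, we obtain the desired inequality with
\[
\omega(r)=C\sqrt\e+C\sqrt M\,\kappa^{-1}\bE[\one_{X_s\ne Y_s}\,\Xi_r],
\]
where
\[
\Xi_r=|u_{r+2s}(X_0)-u_{r+2s}(Y_0)|_2+\sum_{W\in\{X,Y,Z\}}|u_{r+s}(W_s)-u_{r+2s}(W_0)|_2 .
\]

It remains to estimate $\omega$. The first term of $\Xi_r$ has second moment $\cE(u_{r+2s})$. For each $W$, the process
\[
\rho\mapsto u_{r+2s-\rho}(W_\rho)+\frac1\theta\int_0^\rho B(u_{r+2s-\rho'})(W_{\rho'})\d\rho',\qquad 0\le\rho\le s,
\]
is a martingale for the filtration of $(X,Y,Z)$. Its predictable quadratic variation has density
\[
\sum_xp(x,W_\rho)\,|u_{r+2s-\rho}(x)-u_{r+2s-\rho}(W_\rho)|_2^2 .
\]
We stop it when $X$ and $Y$ meet, which has no effect on the event $\{X_s\ne Y_s\}$. The integral term is at most $Cs/\theta=C\sqrt\e$. Using \eqref{eq:unif}, we get
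\[
\bE[\one_{X_s\ne Y_s}\Xi_r^2]\le C\Big(\cE(u_{r+2s})+\int_0^s\bar\gamma(\rho)\,\cE(u_{r+2s-\rho})\d\rho+\kappa\e\Big).
\]
Since $\de_r\|u_r\|_2^2\le-\cE(u_r)+C/\theta$, we have $\int_0^{(T+1)\theta}\cE(u_r)\d r\le C$. By the Cauchy--Schwarz inequality, \eqref{eq:gammabar} and \eqref{eq:basic},
\[
\frac1\theta\int_0^{T\theta}\big(\kappa^{-1}\bE[\one_{X_s\ne Y_s}\Xi_r]\big)^2\d r\le\frac C{\kappa\theta}\big(1+\kappa s+\kappa\e\theta\big)=C(w+\sqrt\e+\e)\le C\sqrt\e .
\]
The bound on $\omega$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left-hand side is at most $4$, so we may assume that $\e\le\e_0$. We apply the previous results with $T'=T+2$ in place of $T$, and set
\[
\eta=\sqrt M\e^{1/4}+\|H_s(\xi_0-u^0)\|_1 .
\]
By Duhamel's formula, for $t\le T'\theta$,
\[
u_{t+s}=H_{t+s}u^0+\frac1\theta\int_0^{(t-2s)^+}H_{t-r-s}B(u_{r+2s})\d r+O(\sqrt\e),
\]
because the omitted part of the time integral has length at most $3s$. We subtract this from the formula in \eqref{eq:duhamel} and recall that $w=\theta^{-1}\kappa^{-1}$. Lemma~\ref{lem:closure} gives
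\[
\E\|H_s\xi_t-u_{t+s}\|_1\le C\eta+\frac C\theta\int_0^t\E\|H_s\xi_r-u_{r+s}\|_1\d r .
\]
By Gr\"onwall's lemma,
\begin{equation}\label{eq:local}
\E\|H_s\xi_t-u_{t+s}\|_1\le C\eta\qquad\text{for }t\le T'\theta .
\end{equation}
As $\|u_{t+s}-H_su_t\|_1\le C\sqrt\e$, this bounds the second term in the statement.

Next, $\av{u_t}=\av{u^0}+\theta^{-1}\int_0^t\av{B(u_{r+2s})}\d r+O(\sqrt\e)$ and $|\av{\xi_0-u^0}|\le\eta$. By \eqref{eq:mean}, Lemma~\ref{lem:closure} and \eqref{eq:local},
\begin{equation}\label{eq:global}
\E\sup_{t\le T'\theta}|\av{\xi_t}-\av{u_t}|\le C\eta .
\end{equation}

We finally return to discrete time. Let $n=\lceil T/\tau\rceil$ and note that $\tau\le1/N\le\e$. The denominators in \eqref{eq:clock} are $N(1+O(w))$, so Doob's inequality yields
\[
\E\max_{h\le n}\Big|\frac{r_h}\theta-t_h\Big|\le\tau\big(Cwn+2\sqrt n\big)\le C\sqrt\e .
\]
In particular, $r_n\le T'\theta$ outside an event of probability at most $C\sqrt\e$. We have $\lambda(t_h)=\av{\xi_{r_h}}$, and $t\mapsto\av{u(t)}$ is $C$-Lipschitz. Hence \eqref{eq:global} gives $\E\max_{h\le n}|\lambda(t_h)-\av{u(t_h)}|\le C\eta$. The interpolation adds at most $2/N+C\tau$.
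\end{proof}

\section{Replicator dynamics}

For $\sigma\in[0,1]^3$, let $b^\sigma$ be the vector field in \eqref{eq:rep} with the matrix \eqref{eq:Asigma} in place of $A$, and let $\Psi^\sigma$ be its flow. Given a probability measure $\Lambda_0$ on $\Delta^{M-1}$, the curve $\Lambda_t=\Psi^\sigma(t,\cdot)_\#\Lambda_0$ is the unique narrowly continuous solution of
\begin{equation}\label{eq:CE}
\de_t\Lambda_t+\mathrm{div}(b^\sigma\Lambda_t)=0
\end{equation}
with this initial datum \cite[Section~8.1]{AmbGigSav08}. An initial state is \emph{exchangeable} if its law is invariant under all permutations of $V$. This means that $\lambda(0)$ has an arbitrary law and that the strategies are then placed uniformly at random.

\begin{proposition}\label{prop:ODE}
Assume \textup{(I)} or \textup{(H)}, let $\tau=1/(N\theta)$, and let the initial state be exchangeable. For $\sigma\in[0,1]^3$, set
\[
\eta_\sigma=\sqrt M\e^{1/4}+\frac1N\sum_y\sum_{j=0}^2|\sigma_j(y)-\sigma_j| .
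\]
Then
\[
\E\sup_{t\le T}\big|\lambda(t)-\Psi^\sigma(t,\lambda(0))\big|\le C\eta_\sigma .
\]
If $\Lambda^N_t$ is the law of $\lambda(t)$ and $\Lambda_t$ solves \eqref{eq:CE}, then
\[
\sup_{t\le T}\W_1(\Lambda^N_t,\Lambda_t)\le C\big(\eta_\sigma+\W_1(\Lambda^N_0,\Lambda_0)\big).
\]
\end{proposition}

\begin{proof}
We may assume that $\e\le1$. We condition on $\lambda(0)$ and apply Theorem~\ref{thm:main} with the constant profile $u^0=\lambda(0)$. The vectors $\xi_0(x)-\lambda(0)$ are exchangeable, sum to zero, and have Euclidean second moment at most $1$. Their mutual scalar products thus have non-positive expectation. By \eqref{eq:tail},
\[
\E\|H_s(\xi_0-u^0)\|_2^2\le c(s)\le w\le7\e .
\]
Regard $\mu(t)=\Psi^\sigma(t,\lambda(0))$ as a constant profile. Then $\Delta_P\mu=0$ and $B(\mu)(y)=b^{\sigma(y)}(\mu)$. So $\mu$ solves \eqref{eq:RD} up to an error of norm at most $C\eta_\sigma$. Duhamel's formula and Gr\"onwall's lemma give $\|u(t)-\mu(t)\|_1\le C\eta_\sigma$, which proves the first claim. The second follows because $\Psi^\sigma(t,\cdot)$ is $C$-Lipschitz.
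\end{proof}

On homogeneous networks, the resulting condition cannot be weakened.

\begin{theorem}\label{thm:iff}
Let $(P_k,Q_k)$ be homogeneous networks with $N_k\to\infty$, and let $w_k\to0$ and $\tau_k\to0$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $\sigma^k\in\Delta^2$ such that, for all $M$, $A$, $T$ and all exchangeable initial states,
\[
\E\sup_{t\le T}\big|\lambda^k(t)-\Psi^{\sigma^k}(t,\lambda^k(0))\big|\to0 .
\]
\item $N_kw_k>2$ for large $k$ and, with $\theta_k$ as in \textup{(H)},
\[
\Neff_kw_k\to\infty,\qquad N_k\theta_k\tau_k\to1 .
\]
\end{enumerate}
In this case, one can take for $\sigma^k$ the weights \eqref{eq:sigma} divided by their sum.
\end{theorem}

\begin{proof}
We omit the index $k$. Assume (ii). The weights \eqref{eq:sigma} do not depend on $y$, and their sum tends to $1$ by Lemma~\ref{lem:renewal}. Proposition~\ref{prop:ODE} gives (i) for the time step $1/(N\theta)$. The flow is Lipschitz in time, so the same holds for any asymptotically equivalent step.

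Assume (i), and set $\vartheta=1/(N\tau)$. For $\delta\in(0,1]$, take
\[
A=\begin{pmatrix}1+\delta&1+\delta\\1&1\end{pmatrix},\qquad a_*=\delta,
\]
and let the initial strategies be independent and uniform. For every $\sigma\in\Delta^2$ the limit equation is $\dot\lambda_1=\delta\lambda_1(1-\lambda_1)$. Hence
\begin{equation}\label{eq:logistic}
2\,\E\lambda_1(t)-1\to\tanh(\delta t/2)\qquad\text{for every }t>0 .
\end{equation}
Since $P$ is doubly stochastic, the total weight of the edges leaving a set equals that of the edges entering it. Thus $L\av{\xi}_1=\delta wD_0(\xi)/2$, and $(\lambda_1(t_h))_h$ is a bounded submartingale.

Let $n(r)$ be the number of steps made by time $r$ in \eqref{eq:clock}. It is a stopping time once all the $\zeta_j$ are included in the initial $\sigma$-algebra. The total fitness lies in $[N,N(1+w)]$, so $\tau n(t\vartheta)\to t$ in probability. For $0<t'<t<t''$, optional stopping gives
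\[
\E\lambda_1(t')-o(1)\le\E\av{\xi_{t\vartheta}}_1\le\E\lambda_1(t'')+o(1).
\]
Therefore \eqref{eq:logistic} also holds with $\av{\xi_{t\vartheta}}_1$ in place of $\lambda_1(t)$. In the notation of Lemma~\ref{lem:discord}, this says that
\[
wJ(t\vartheta)\to\delta^{-1}\tanh(\delta t/2).
\]
For our initial law, $\E D_\rho(\xi_0)=\gamma(\rho)/2$. So, for small $\delta$ and large $k$, that lemma yields
\[
\frac{2wJ(t\vartheta)}{1+4\delta wJ(t\vartheta)}\le w\Gamma(t\vartheta)\le\frac{2wJ(t\vartheta)}{1-4\delta wJ(t\vartheta)} .
\]
The middle term does not depend on $\delta$. Letting $k\to\infty$ and then $\delta\to0$, we find that $w\Gamma(t\vartheta)\to t$ for every $t>0$. Since $\Gamma$ is concave, the derivatives converge as well: $w\vartheta\gamma(t\vartheta)\to1$. By \eqref{eq:GGamma},
\[
\frac{2t}{w+2w\Gamma(t\vartheta)}\le\frac{2G(t\vartheta)}{w\vartheta}\le\frac1{w\vartheta\gamma(t\vartheta)},
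\]
so $2G(t\vartheta)/(w\vartheta)\to1$ for every $t>0$.

At $r=t\vartheta$, the ratio $G(r)/r$ is therefore eventually larger than $w/2$ if $t<1$, and smaller than $w/2$ if $t>1$. It follows that $Nw>2$ for large $k$ and that $\theta/\vartheta\to1$. By monotonicity, $G(t\theta)/G(\theta)\to1$ for $t\in(0,1)$. Hence
\[
\e=\frac1{\theta G(\theta)}\int_0^\theta r\,c(r)\d r\le t+1-\frac{G(t\theta)}{G(\theta)}\to t .
\]
As $t$ is arbitrary, $\e\to0$, and (ii) holds.
\end{proof}

We say that a sequence $(P_k,Q_k,w_k)$ \emph{has a replicator limit} if (i) holds for some $\tau_k\to0$. By \eqref{eq:basic}, this requires $N_kw_k\to\infty$. On a large class of graphs, nothing else is needed.

\begin{corollary}\label{cor:transitive}
Let $P_k=Q_k$ be the transition matrices of simple random walk on connected undirected vertex-transitive graphs of uniformly bounded degree, with $N_k\to\infty$ vertices and diameter $o(\sqrt{N_k})$. Let $w_k\to0$. Then there is a replicator limit if and only if $N_kw_k\to\infty$.
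\end{corollary}

\begin{proof}
Let $d$ be the degree and let $\mathrm{vol}(n)$ be the cardinality of a ball of radius $n$. In this proof, constants depend only on the bound for $d$. We use the following theorem of Tessera and Tointon \cite{TesToi21}. There are absolute constants $c_0,C_0>0$ such that, in a connected locally finite vertex-transitive graph, if $\mathrm{vol}(n)\le c_0n^3$ for an integer $n\ge1$, then $\mathrm{vol}(n')\le C_0(n'/n)^2\,\mathrm{vol}(n)$ for all $n'\ge n$. For $n\le\mathrm{diam}$ we apply it with $n'=\mathrm{diam}$, while $\mathrm{vol}(n)=N$ for larger $n$. Thus, for all real $n>0$,
\begin{equation}\label{eq:vol}
\frac1{\mathrm{vol}(n)}\le C\Big(\frac1{n^3}+\frac{\mathrm{diam}^2}{Nn^2}+\frac1N\Big).
\end{equation}

We pass to the spectrum by the embedding argument of Lyons and Oveis Gharan \cite{LyoOve18}. Let $\Theta$ be the orthogonal projection onto the eigenspaces of $I-P$ with eigenvalue at most $\nu$, and let $\Theta_x$ be its columns. By transitivity, $|\Theta_x|_2^2=\Theta(x,x)$ equals the fraction $m=m(\nu)$ of such eigenvalues, and
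\[
\sum_yp(x,y)|\Theta_x-\Theta_y|_2^2\le2\nu m .
\]
So $|\Theta_x-\Theta_y|_2^2\le2d\nu m$ for neighbors. Hence $\Theta(x,y)=\Theta_x\cdot\Theta_y\ge m/2$ if $x$ and $y$ are at distance at most $(2d\nu)^{-1/2}$. Since $\sum_y\Theta(x,y)^2=m$, we obtain $m(\nu)\le4/\mathrm{vol}((2d\nu)^{-1/2})$. By \eqref{eq:vol},
\[
c(r)=\int_0^\infty2re^{-2r\nu}m(\nu)\d\nu\le C\Big(\frac1{r^{3/2}}+\frac{\mathrm{diam}^2}{Nr}+\frac1N\Big).
\]
As $w\theta\ge\frac12$, this gives $\e\le C\big(\sqrt w+\mathrm{diam}^2/N+1/(Nw)\big)$. Theorem~\ref{thm:iff} concludes the proof.
\end{proof}

We end with three examples, in which $N\to\infty$ and $w\to0$.

\begin{example}[Large degrees]\label{ex:degree}
Let all entries of $P$ and $Q$ be at most $1/d$, with no symmetry assumption. We use case (I), so that $\tau=w/N$. Since $H_r(y,x)\le e^{-r}\one_{x=y}+1/d$, we have $c(r)\le e^{-r}+1/d$ and $\e\le2w+1/(dw)$.

Given $X_0$, the sites $Y_0$ and $Z_0$ are independent, and their laws are bounded by $1/d$. This bound is preserved by $H_r$. Arguing as in Lemma~\ref{lem:merge}, we get $1-\bP(\Omega_0(\theta))\le3e^2(\theta+1)/d$. If $dw\to\infty$, Proposition~\ref{prop:ODE} with $\sigma=(1,0,0)$ thus gives convergence to \eqref{eq:rep} with the original matrix $A$, for exchangeable initial states.

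In the well-mixed model we can take $d=N-1$. Exchangeability is then no restriction, because the law of the proportions does not depend on the placement of the strategies. Under \eqref{eq:MO} we recover the main theorem of \cite{MorOrl25}.
\end{example}

\begin{example}[Tori]
For simple random walk on $(\Z/n\Z)^m$ with $m$ fixed, we have the standard estimate $c(r)\asymp(1+r)^{-m/2}+1/N$. The case $m\ge3$ falls under Corollary~\ref{cor:transitive}, in agreement with \cite{CoxDur16,CoxDurPer13}. For $m=2$,
\[
\e\le C\Big(\frac1{w\theta}+\frac1{Nw}\Big),\qquad w\theta=2G(\theta)\ge\frac1C\log\theta\to\infty .
\]
So there is again a replicator limit if and only if $Nw\to\infty$, now with $\tau\ll w/N$. For $m=1$, $\int_0^\theta r\,c(r)\d r\asymp\theta G(\theta)$. Hence $\e\asymp1$, and no choice of $w\to0$ gives a replicator limit.
\end{example}

\begin{example}[A ring of groups]
Arrange $n\ge3$ groups of $d\ge2$ agents on a cycle, and let $P=Q$ choose an agent uniformly in the two adjacent groups. If $c_n$ is the collision probability of the cycle, then
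\[
c(r)=\Big(1-\frac1d\Big)e^{-2r}+\frac{c_n(r)}d\asymp e^{-2r}+\frac1{d\sqrt{1+r}}+\frac1N .
\]
Consequently,
\[
w\theta\asymp1+\frac{\sqrt\theta}d+\frac\theta N,\qquad \e\asymp\frac1{w\theta}\Big(\frac1\theta+\frac{\sqrt\theta}d+\frac\theta N\Big).
\]
Thus $\e\to0$ forces $w\theta\asymp1$, and there is a replicator limit if and only if $w\min\{d^2,N\}\to\infty$. The relaxation time is of order $n^2$ and may exceed $\theta$ by an arbitrarily large factor.
\end{example}

\begin{thebibliography}{99}

\bibitem{ADMOS26}
{\sc S.~Almi, R.~Durastanti, M.~Morandotti, G.~Orlando, and F.~Solombrino}, {\em Scaling limits for Moran processes on metric strategy spaces: an Eulerian derivation of pure replicator and Fleming--Viot measure-valued PDEs}, arXiv:2609.23235 (2026).

\bibitem{AmbGigSav08}
{\sc L.~Ambrosio, N.~Gigli, and G.~Savar\'e}, {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}, Birkh\"auser, Basel, second~ed., 2008.

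\bibitem{Che20}
{\sc Y.-T.~Chen}, {\em The replicator equation in stochastic spatial evolutionary games}, arXiv:2010.06025 (2020).

\bibitem{CoxDur16}
{\sc J.~T.~Cox and R.~Durrett}, {\em Evolutionary games on the torus with weak selection}, Stochastic Process. Appl., 126 (2016), pp.~2388--2409.

\bibitem{CoxDurPer13}
{\sc J.~T.~Cox, R.~Durrett, and E.~A.~Perkins}, {\em Voter model perturbations and reaction diffusion equations}, Ast\'erisque, 349 (2013).

\bibitem{Dur14}
{\sc R.~Durrett}, {\em Spatial evolutionary games with small selection coefficients}, Electron. J. Probab., 19 (2014).

\bibitem{HofSig98}
{\sc J.~Hofbauer and K.~Sigmund}, {\em Evolutionary Games and Population Dynamics}, Cambridge University Press, Cambridge, 1998.

\bibitem{HolLig75}
{\sc R.~A.~Holley and T.~M.~Liggett}, {\em Ergodic theorems for weakly interacting infinite systems and the voter model}, Ann. Probab., 3 (1975), pp.~643--663.

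\bibitem{LieHauNow05}
{\sc E.~Lieberman, C.~Hauert, and M.~A.~Nowak}, {\em Evolutionary dynamics on graphs}, Nature, 433 (2005), pp.~312--316.

\bibitem{LyoOve18}
{\sc R.~Lyons and S.~Oveis Gharan}, {\em Sharp bounds on random walk eigenvalues via spectral embedding}, Int. Math. Res. Not. IMRN, (2018), pp.~7555--7605.

\bibitem{Mor62}
{\sc P.~A.~P.~Moran}, {\em The Statistical Processes of Evolutionary Theory}, Clarendon Press, Oxford, 1962.

\bibitem{MorOrl25}
{\sc M.~Morandotti and G.~Orlando}, {\em Replicator dynamics as the large population limit of a discrete Moran process in the weak selection regime: A proof via Eulerian specification}, arXiv:2501.12688 (2025).

\bibitem{OhtNow06}
{\sc H.~Ohtsuki and M.~A.~Nowak}, {\em The replicator equation on graphs}, J. Theoret. Biol., 243 (2006), pp.~86--97.

\bibitem{PapStrVar77}
{\sc G.~C.~Papanicolaou, D.~Stroock, and S.~R.~S.~Varadhan}, {\em Martingale approach to some limit theorems}, in Papers from the Duke Turbulence Conference, Duke Univ. Math. Ser. III, Durham, 1977.

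\bibitem{TayJon78}
{\sc P.~D.~Taylor and L.~B.~Jonker}, {\em Evolutionarily stable strategies and game dynamics}, Math. Biosci., 40 (1978), pp.~145--156.

\bibitem{TesToi21}
{\sc R.~Tessera and M.~C.~H.~Tointon}, {\em A finitary structure theorem for vertex-transitive graphs of polynomial growth}, Combinatorica, 41 (2021), pp.~263--298.

\end{thebibliography}

\end{document}
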